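# THE MAXIMAL DEVIATION OF NEAREST NEIGHBOR DENSITY ESTIMATES IN THE PLANE IS ASYMPTOTICALLY DISTRIBUTION-FREE

Claude

*Autonomous unpublished manuscript*

Running Head: MAXIMAL DEVIATION OF NEAREST NEIGHBOR ESTIMATES

*AMS 2020 subject classifications.* 62G07, 60G70, 60D05.
*Key Words and Phrases.* Nearest neighbor density estimate, maximal deviation, distribution-free limit, confidence band, maximal spacing.

**Summary.** Draw $n$ independent points from a density $f$ on $\mathbb R^2$, and compare the $k$-nearest neighbor estimate at $x$ with the average of $f$ over the disc that the estimate uses. We prove that if $k/n\to0$ and $k/\log n\to\infty$, then the largest relative deviation over the whole plane, suitably normalized, has a Gumbel limit. Neither the normalization nor the limit depends on $f$, and nothing is assumed about smoothness, boundedness, support or tails. For the largest probability of a $k$-nearest neighbor disc, the same holds for every $k=o(n)$. In each dimension $d\ge3$ the first statement fails, even among smooth, uniformly continuous densities.

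## Introduction.

Let $\mu$ be a probability measure on $\mathbb R^d$ with density $f$, and take an independent sample of size $n$ from it. Write $S_k(x)$ for the closed ball about $x$ that reaches to the $k$th nearest sample point, and $V_k(x)$ for its volume. The estimate of Loftsgaarden and Quesenberry (1965) is $f_n(x)=k/(nV_k(x))$. Devroye and Wagner (1977) proved that it converges uniformly to $f$ with probability one when $f$ is uniformly continuous and

$$k/n\to0,\qquad k/\log n\to\infty. \tag{1}$$

The role of continuity is to connect $f(x)$ with the local average $\bar f_n(x)=\mu(S_k(x))/V_k(x)$. The sampling error is carried by the ratio

$$U_n(x)=\bar f_n(x)/f_n(x)=n\mu(S_k(x))/k .$$

At a fixed $x$, $\mu(S_k(x))$ has the same beta distribution for every $f$. For statements about all $x$ at once one needs the law of

$$T_n=k\sup_{x\in\mathbb R^d}\varphi(U_n(x)),\qquad \varphi(u)=u-1-\log u .$$

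We ask whether this law is also free of $f$ in the limit.

Uniform rates for $f_n$ under smoothness assumptions were given by Mack (1983), Dasgupta and Kpotufe (2014), and Zhao and Lai (2022). For arbitrary $f$, relative Vapnik–Chervonenkis inequalities give $T_n=O_P(\log n)$ under (1); see Chaudhuri and Dasgupta (2010) and, for recent constants, Portier (2026).

The limit laws known to us all restrict the density. Bickel and Rosenblatt (1973) and Rosenblatt (1976) treat kernel estimates on compact sets where $f$ is smooth and positive. Chan (2009) treats moving counts of a homogeneous Poisson process. Janson (1987) found the law of the largest empty ball for uniform samples, and Aaron, Cholaquidis and Fraiman (2017) extended it to Hölder densities bounded away from zero on their support. Closest in aim are Györfi, Henze and Walk (2019). They obtained a Gumbel law for the largest probability of the $n$ nearest neighbor balls centered at the sample points, under doubling and overlap conditions, and expressed the belief that such laws hold for all densities. Our supremum runs over all centers, including those in holes of the support and far outside it, and the answer turns out to depend on the dimension.

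Put $L=\log(n/k)$. Let $\beta$ be the centered Gaussian field on $\mathbb R^2$ with $\beta(0)=0$ and $E(\beta(s)-\beta(s'))^2=|s-s'|$, and set

$$\mathcal H_\epsilon(\tau)=E\max_{s\in\epsilon\mathbb Z^2\cap[0,\tau)^2}e^{\sqrt2\beta(s)-|s|},\qquad \kappa=16\pi^{-3/2}\lim_{\epsilon\to0}\lim_{\tau\to\infty}\frac{\mathcal H_\epsilon(\tau)}{\tau^2}.$$

The double limit is a Pickands constant. It exists and lies in $(0,\infty)$ (Qualls and Watanabe (1973)).

**Theorem 1.** *Let $f$ be any density on $\mathbb R^2$. If $k$ satisfies (1), then for every $t$*

$$P\{T_n\le L+\tfrac32\log L+t\}\to\exp(-\kappa e^{-t}). \tag{2}$$

*Moreover, there are absolute constants $c,C>0$ such that, whenever $k\le cn$ and $1\le t\le ck$,*

$$P\{T_n>t\}\le C\,(n/k)\,t^{3/2}e^{-t}. \tag{3}$$

If $k/\log^3n\to\infty$, Taylor's formula allows $T_n$ in (2) to be replaced by $\frac k2\sup_x(f_n(x)/\bar f_n(x)-1)^2$. The bound (3) is uniform in $f$, whereas (2) is asserted for each fixed $f$.

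For the one-sided statistic $M_n=\sup_x\mu(S_k(x))$, the second condition in (1) can be dropped.

**Theorem 2.** *If $1\le k=o(n)$, there are constants $a_n$, depending only on $n$ and $k$, such that for every density on $\mathbb R^2$*

$$P\{k\varphi(nM_n/k)\le a_n+t\}\to\exp(-e^{-t}).$$

*If $k$ is fixed, then for every density on $\mathbb R^2$*

$$P\{nM_n\le\log n+k\log\log n-\log (k-1)!+t\}\to\exp(-e^{-t}). \tag{4}$$

For $k=1$, $M_n$ is the largest probability of an open disc containing no sample point. Thus (4) is a planar form of Lévy's (1939) theorem on the largest spacing and, like that theorem, it holds for all densities.

**Theorem 3.** *For each $d\ge3$ there are two infinitely differentiable, uniformly continuous densities on $\mathbb R^d$ such that, for every $k$ satisfying (1), $T_n/L\le1+o_P(1)$ for the first and $T_n/L\ge\lceil d/2\rceil-o_P(1)$ for the second.*

The proof of (2) also gives an asymptotically exact confidence band for a nonrandom target. Let $B_p(x)$ be the smallest closed ball about $x$ of probability $p$, and let $f^{(p)}(x)$ be the average of $f$ over it. Suppose $p\to0$ and $np/\log n\to\infty$. Let $k_2<np<k_1$ be the integers nearest to the two roots $K$ of

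$$K\varphi(np/K)=\log(1/p)+\tfrac32\log\log(1/p)+t.$$

Then, for every density on $\mathbb R^2$,

$$P\{p/V_{k_1}(x)<f^{(p)}(x)\le p/V_{k_2}(x)\text{ for all }x\in\mathbb R^2\}\to\exp(-\kappa e^{-t}). \tag{5}$$

The plane is special for the following reason. We measure a family of discs by the chance that it contains the disc through three random points. Euler's formula bounds the measure of the discs with probability near $p$, and the bound does not involve $f$. Bourgain's (1986) circular maximal theorem shows that the discs with nearly constant density along their rims already exhaust this bound. All other discs are therefore negligible.

Several other ideas are borrowed. Lemma 1 adapts the packing argument of Chazelle and Welzl (1989). The identity behind (10) is a continuous form of known circle counts (Clarkson and Shor (1989), Ardila (2004)). The local analysis is the double sum method of Qualls and Watanabe, with the change of measure used by Chan. Theorem 3 uses the neighborliness of the moment curve (Gale (1963)).

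## Proof.

Below, $c$ and $C$ denote positive constants that may change from line to line. In parts 1–6 they depend only on $d$. The *mass* of a set is its $\mu$-measure, and $\rho(A,B)=\mu(A\triangle B)$.

**1. Reduction to counts.** If $N(A)$ is the number of sample points in $A$, then

$$\mu(S_k(x))<p\ \Longrightarrow\ N(B_p(x))\ge k\ \Longrightarrow\ \mu(S_k(x))\le p. \tag{6}$$

Unless we say otherwise, $N$ will be a Poisson process of intensity $n\mu$, where $n$ need not be an integer. For integer $n$, an event that is monotone in the point set has probability at most twice as large for the fixed sample as for the Poisson process. This is because $n$ is a median of the Poisson$(n)$ law.

**2. Counting balls.** Consider the nonzero linear combinations $g$ of $1,y_1,\dots,y_d,|y|^2$, and let $g(\infty)$ be the coefficient of $|y|^2$. Let $\mathcal B$ consist of the sets $\{g\ge0\}$ with $g(\infty)\le0$. Apart from trivial sets, these are the balls and halfspaces.

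Let $\Lambda$ be the law of the ball circumscribed about $d+1$ independent points from $\mu$. Let $\Lambda'$, of total measure two, be obtained by taking both halfspaces bounded by the hyperplane through $d$ such points. For a family $\mathcal A$ of balls, let $\mathcal A^\delta$ consist of the members of $\mathcal B$ within $\rho$-distance $\delta$ of $\mathcal A$. Put

$$W(\mathcal A,\delta)=\delta^{-(d+1)}(\Lambda+\delta\Lambda')(\mathcal A^\delta).$$

**Lemma 1.** *Let $B$ be a ball, $Z\subset\mathbb R^d$ a finite set, and $0<s<1$. Let $\mu_Z$ be $\mu$ plus an atom of size $s$ at each point of $Z\cup\{\infty\}$. Consider the $(d+1)$-tuples of distinct zeros of functions $g$ such that $A=\{g\ge0\}\in\mathcal B$, $\rho(A,B)\le(d+1)s$, and $A$ agrees with $B$ on $Z\setminus\{g=0\}$. These tuples have $\mu_Z^{d+1}$-measure at least $s^{d+1}$.*

*Proof.* Start from a function $g$ defining $B$ and choose the zeros one at a time. Suppose at most $d$ have been chosen. If the current $g$ has an unchosen zero in $Z\cup\{\infty\}$, choose it.

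Otherwise take $g'$, linearly independent of $g$, that vanishes at the chosen points. This is possible because the space has dimension $d+2$. Rotate $g$ through $g\cos t+g'\sin t$, $0<t<\pi$. Every point with $g\ne0$ changes sign exactly once, so the mass swept by the boundary increases continuously from 0 to 1.

Continue until a new point of $Z\cup\{\infty\}$ becomes a zero or the swept mass reaches $s$. In the first case choose that point. In the second, choose any swept point and stop the rotation at it.

At each stage the available choices have $\mu_Z$-measure at least $s$, the set moves by at most $s$, and no point of $Z\cup\{\infty\}$ crosses the boundary. Fubini's theorem finishes the proof. ∎

Take $Z=\emptyset$ and apply the lemma around each member of a maximal $u$-separated subfamily of $\mathcal A$. For $u\le\delta<1$, this shows that $\mathcal A$ contains a $u$-net of size at most

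$$C\,W(\mathcal A,\delta)\,(\delta/u)^{d+1}. \tag{7}$$

**3. Exceedances.** Given a mass $p$ and a positive integer $K\neq np$, put

$$\theta=\log\frac K{np},\quad I=K\varphi\Big(\frac{np}K\Big),\quad \delta=\frac pI,\quad q=I^{-1/2}e^{-I},\quad \xi(A)=\theta(N(A)-K).$$

We say that $A$ *exceeds* if $\xi(A)\ge0$. This means $N(A)\ge K$ when $\theta>0$, and $N(A)\le K$ when $\theta<0$. As $\theta\to0$ we have $I\sim K\theta^2/2$ and $n\delta\theta^2\to2$.

**Lemma 2.** *Let $0<\epsilon\le1$ and $I\ge8$, and let $|\theta|$ be sufficiently small in terms of $\epsilon$ and $d$. Let $\mathcal A$ be a family of balls of mass $p$, and put $W=W(\mathcal A,\delta)$.*

*(a) If each member of $\mathcal A$ is within $\epsilon\delta$ of a member of a finite family $\mathcal G$ of balls of mass $p$, then*

$$P\{\sup\nolimits_{\mathcal A}\xi\ge0,\ \max\nolimits_{\mathcal G}\xi<-\epsilon^{1/4}\}\le C\epsilon Wq.$$

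*(b) $P\{\sup_{\mathcal A}\xi\ge0\}\le CWq$.*

*(c) For balls $B,B'$ of mass $p$, $\ P\{\xi(B)\ge-1,\ \xi(B')\ge-1\}\le Cq\,e^{-c\rho(B,B')/\delta}$.*

*Proof.* Let $A$ and $A'$ have masses within $(d+1)/n$ of $p$. Define $\tilde P$ by multiplying the intensity on $A$ by $e^\theta$. Then

$$dP/d\tilde P=\exp\{-I-\xi(A)+n(\mu(A)-p)(e^\theta-1)\}.$$

Suppose $A_0\subset A$ has mass at least $p/2$, and condition on the process outside $A_0$. The point probabilities of $N(A_0)$ are at most $CK^{-1/2}$. Summing a geometric series gives, for any $b$ determined by the conditioning,

$$\tilde E\big[e^{-\xi(A)};\ \xi(A)\ge b\ \big|\ N\text{ outside }A_0\big]\le CI^{-1/2}e^{-b}. \tag{8}$$

Now suppose $\rho(A,A')\le u$, where $1/n\le u\le\delta$. Put $Y=\xi(A)-\xi(A')$ and $\gamma=(\delta/u)^{1/2}$, so that $\gamma\ge1$ and $\gamma|\theta|\le2$. Then

$$\log\tilde Ee^{\gamma Y}=n\mu(A\setminus A')e^\theta(e^{\gamma\theta}-1)+n\mu(A'\setminus A)(e^{-\gamma\theta}-1)\le C\gamma|\theta|+C\gamma^2\theta^2nu\le C.$$

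Using (8) with $A_0=A\cap A'$, and then Markov's inequality, we get for $a\ge0$

$$P\{\xi(A)\ge-1,\ \xi(A)-\xi(A')\ge a\}\le Cq\exp\{-a(\delta/u)^{1/2}\}. \tag{9}$$

(a) Let $u_j=2^{-j}\epsilon\delta$ for $0\le j\le J$, where $1/n\le u_J<2/n$. For small $\theta$ we have $J\ge1$. Let $\mathcal N_0=\mathcal G$, and for $j\ge1$ let $\mathcal N_j$ be a $u_j$-net as in (7). Give each member of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ within distance $u_{j-1}$. The numbers $b_j=(u_j/\delta)^{1/4}/20$ have sum less than $\epsilon^{1/4}/2$.

By (7) and (9), the probability that for some $j\geq1$ some $A\in\mathcal N_j$ has $\xi(A)\ge-1$ and $\xi(A)-\xi(\text{parent})\ge b_{j-1}$ is at most

$$CWq\sum_{j\ge1}(2^j/\epsilon)^{d+1}\exp\{-(2^{j-1}/\epsilon)^{1/4}/20\}\le C\epsilon Wq.$$

Outside this event, $\max_{\mathcal G}\xi<-\epsilon^{1/4}$ implies $\max_{\mathcal N_J}\xi<-\epsilon^{1/4}/2$.

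It remains to bound the probability that this last inequality holds while some $B\in\mathcal A$ exceeds. For $A\in\mathcal A^{(d+1)/n}$, let $A^*$ be a nearest member of $\mathcal N_J$, so that $\rho(A,A^*)\le(d+3)/n$. Apply Lemma 1 to $B$, with $s=1/n$ and $Z$ the set of Poisson points. Almost every tuple determines one ball or two halfspaces, with no further Poisson point on the boundary. Hence tuples of $\mu_Z^{d+1}$-measure at least $n^{-(d+1)}$ determine a set $A\in\mathcal A^{(d+1)/n}$ with

$$\xi(A)\ge-(d+1)|\theta|,\qquad \xi(A^*)<-\epsilon^{1/4}/2.$$

We compute the expected measure of such tuples by the multivariate Mecke formula (Last and Penrose (2018), Theorem 4.4). It replaces sums over distinct Poisson points by integrals against $n\mu$, the integration points being added to the process. Adding them changes each value of $\xi$ by at most $(d+1)|\theta|$. For small $\theta$, Markov's inequality and (9) therefore bound the remaining probability by

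$$Cn^{d+1}\int_{\mathcal A^{(d+1)/n}}P\{\xi(A)\ge-1,\ \xi(A)-\xi(A^*)\ge\tfrac14\epsilon^{1/4}\}\,(\Lambda+n^{-1}\Lambda')(dA)
\le CWq\,(n\delta)^{d+1}e^{-c\epsilon^{1/4}\sqrt{n\delta}}.$$

Since $n\delta\to\infty$ as $\theta\to0$, this is at most $\epsilon Wq$ for small $\theta$.

(b) Use (a) with $\epsilon=1$ and $\mathcal G$ a $\delta$-net. By (9) with $A'=A$ and $a=0$, each member of $\mathcal G$ has $P\{\xi\ge-1\}\le Cq$.

(c) Take $A=B$, and put $a=\mu(B\setminus B')=\rho(B,B')/2$ and $Y=\xi(B)-\xi(B')$. On the event in question, $\xi(B)\ge-1+Y/2$. Also

$$\tilde Ee^{-Y/2}=\exp\{-na(e^{\theta/2}-1)^2\}\le e^{-ca/\delta}.$$

If $a\le p/2$, apply (8) with $A_0=B\cap B'$. If $a>p/2$, use $e^{-\xi(B)}\le e^{1-Y/2}$ directly. The missing factor $I^{-1/2}$ is recovered by decreasing $c$, because $a/\delta>I/2$. ∎

**4. Euler's formula and the proof of (3).** From here through part 8, $d=2$. Lift $m\ge4$ sample points by $y\mapsto(y,|y|^2)$. Their convex hull is almost surely a simplicial polytope with $m$ vertices, so it has $2m-4$ facets. The facets correspond to the circles through three of the points that have all the others outside, or all the others inside.

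Let $\Phi$ be the sum of the laws of $\mu(B)$ and $1-\mu(B)$ under $\Lambda$. Taking expectations gives

$$\binom m3\int_0^1(1-s)^{m-3}\,\Phi(ds)=2m-4,$$

and this also holds for $m=3$. The measure $12s(1-s)\,ds$ has the same moments, so it equals $\Phi$. Consequently

$$\Lambda\{|\mu(B)-p|\le u\}\le24pu,\qquad 0<u\le p. \tag{10}$$

The expected number of edges of the planar convex hull of $m$ sample points is

$$e_m=\binom m2\int(1-\mu(A))^{m-2}\Lambda'(dA).$$

Clearly $e_m\le m$. Also $e_m=o(m)$. Indeed, the boundary of a convex set has area zero, so $\mu$-almost every point is interior to the convex hull of the support, and hence eventually interior to the hull of the sample. Taking $m=\lceil1/p\rceil$ with $p\le1/4$ gives

$$\Lambda'\{\mu(A)\le2p\}\le Cp^2e_m, \tag{11}$$

which is at most $Cp$, and is $o(p)$ for fixed $f$. By (10) and (11), every family of discs of mass $p\le1/4$ satisfies

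$$W(\mathcal A,\delta)\le Cp/\delta^2,\qquad\delta\le p. \tag{12}$$

To prove (3) we may assume $t\ge8$. Take $K=k$, and let $p$ be either root of $k\varphi(np/k)=t$, so that $I=t$. The hypotheses make $|\theta|$ small and $p\le1/4$. Now (6), Lemma 2(b) and (12) give (3).

**5. Thin annuli.** Write $e(\psi)=(\cos\psi,\sin\psi)$. When $0<f(x)<\infty$, put

$$\omega(x,r)=\operatorname*{ess\,sup}_{0<s<r}\ \frac1{2\pi}\int_0^{2\pi}\Big(1-\frac{f(x+se(\psi))}{f(x)}\Big)_+d\psi .$$

Call such an $x$ *regular* if, as $r\to0$, $\omega(x,r)\to0$ and the average of $f$ over the disc of radius $r$ about $x$ tends to $f(x)$.

Bourgain's theorem states that the supremum over all radii of the circular means is a bounded operator on $L^s(\mathbb R^2)$ for $s>2$. By approximation with continuous functions, it implies that for $g\in L^3$ and almost every $x$, the means of $|g-g(x)|$ over circles about $x$ have essential limit zero as the radius shrinks. Apply this to $g=\min(f,j)$, $j=1,2,\dots$. Together with Lebesgue's differentiation theorem, it shows that $\mu$-almost every point is regular.

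Regularity bounds $f$ on circles only from below. The matching upper bound comes from (10).

**Lemma 3.** *Let $p\to0$ and $0<u=o(p)$. Let $\ell$ be the density of the center of $B$ under the restriction of $\Lambda$ to $\{|\mu(B)-p|\le u\}$. Let $A(x)=B_{p+u}(x)\setminus B_{p-u}(x)$. Then*

$$\frac{\ell}{24pu}\to f\ \text{ in }L^1,\qquad \frac1u\int_{A(x)}|f(y)-f(x)|\,dy\to0\ \text{ in }\mu\text{-measure}.$$

*Proof.* Write three points as $x+re(\psi_i)$, $i=1,2,3$. The Jacobian is $2r^3\Delta$, where $\Delta$ is the area of the triangle with vertices $e(\psi_i)$ (Schneider and Weil (2008), Theorem 7.3.1). For independent uniform angles, $E\Delta=3/(2\pi)$ and $\Delta\le3E\Delta$. By rotation invariance, $E(\Delta\mid\psi_1)=E\Delta$.

At a regular $x$, the density of $\Lambda$ in the coordinates $(x,r)$ is thus $24\pi^2r^3f(x)^3J$, where

$$J=\frac{E[\Delta\, w(\psi_1)w(\psi_2)w(\psi_3)]}{E\Delta},\qquad w(\psi)=\frac{f(x+re(\psi))}{f(x)}.$$

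Split $w=w_0+w_1$, with $w_0=\min(w,1)$. For almost every $r$, $E(1-w_0)\le\omega=\omega(x,2r)$. In the expansion of $J$, the term with three factors $w_0$ is at least $1-3\omega$. Each term with exactly one factor $w_1$ is at least $(1-6\omega)Ew_1$. The other terms are nonnegative, so

$$J\ge(1-6\omega)(1+3Ew_1).$$

Put $D(x)=\int_{A(x)}(f(y)-f(x))_+dy$. For the radii in $A(x)$ we have $\pi r^2f(x)\sim p$. Integrate over these radii, and use $f(x)\operatorname{area}A(x)+D(x)\ge\mu(A(x))=2u$. At every regular $x$ this gives

$$\ell(x)\ge(1-o(1))\,12pf(x)\{f(x)\operatorname{area}A(x)+3D(x)\}\ge(1-o(1))\,24pu\,f(x)\{1+D(x)/u\}.$$

Hence $\int(f-\ell/(24pu))_+\to0$ by dominated convergence. Since $\int\ell\le24pu$ by (10), the first assertion follows. The last display then forces $D/u\to0$ in $\mu$-measure.

Finally, at a regular $x$ we have $(1-o(1))f(x)\operatorname{area}A(x)\le2u$. Therefore $\int_{A(x)}(f(x)-f(y))_+dy=o(u)$. ∎

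**6. Tiles.** Let $p\to0$, $L\sim\log(1/p)$ and $\delta\sim p/L$. Fix $\eta\in(0,1)$. By the theorems of Lusin and Egorov, there is a compact set $F$ of regular points, with $\mu(F)>1-\eta$, on which the restriction of $f$ is continuous and both limits defining regularity are uniform. For $z\in F$ define $r=r(z)$ and $h=h(z)$ by

$$\pi r^2f(z)=p,\qquad 4rhf(z)=\delta .$$

Thus $r/h\sim4L/\pi$ and $f(z)h^2\sim\pi p/(16L^2)$.

**Lemma 4.** *Fix $R>0$. There are sets $G_n\subset F$ with $\mu(F\setminus G_n)\to0$ such that the following hold uniformly in $z\in G_n$, for large $n$.*

*(a) Within distance $2Rh$ of the circle $\partial B_p(z)$, $\mu$ differs from $f(z)$ times area by $o(\delta)$ in total variation.*

*(b) For $x,x'$ within $Rh$ of $z$, the radii of $B_p(x)$ and $B_p(x')$ differ by $o(h)$, and*

$$\rho(B_p(x),B_p(x'))=\delta\,(|x-x'|/h+o(1)).$$

*(c) If $B$ is a disc about $z$ with mass in $[p/2,2p]$ and $B'$ is any disc, with center $x'$, then*

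$$\rho(B,B')\ge c\delta\min(|x'-z|/h,\,L).$$

*Proof.* Apply Lemma 3 with $u=4R\delta$, and choose $G_n$ so that its second limit is uniform on $G_n$. The parts of $A(z)$ inside and outside $B_p(z)$ each have mass $u$. Their widths are therefore asymptotic to $u/(2\pi rf(z))=8Rh/\pi>2Rh$. This gives (a).

The radius of $B_p(x)$ is a 1-Lipschitz function of $x$, so the circles in (b) lie in the annulus of (a). The discs have equal masses. Hence their areas differ by $o(rh)$, and their radii by $o(h)$. Their symmetric difference then has area $4r|x-x'|+o(rh)$, which proves (b).

For (c), let $r'$ be the radius of $B$, so that $cr\le r'\le Cr$. Let $z'$ be the point of the segment $[z,x']$ at distance $a=\min(|x'-z|,r')$ from $z$. A convex combination of the quadratic functions defining $B$ and $B'$ defines a disc $B''$ about $z'$, possibly empty, with $B\triangle B''\subset B\triangle B'$.

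The disc $B''$ either contains or is contained in the translate $B_1=B+z'-z$. So $B\triangle B'$ contains one of the crescents $B_1\setminus B$ and $B\setminus B_1$. Each crescent has area at least $ar'$ and lies in an annulus about $z$ of area $4\pi ar'$. Its mass is thus at least $f(z)ar'(1-4\pi\omega(z,2r'))$, and (c) follows. ∎

Fix a positive integer $\tau$, and let $R$ be a sufficiently large absolute multiple of $\tau$. Partition the plane into squares of side $\sqrt p$. In each square that meets $F$, pick a point $z\in F$ and divide the square into equal smaller squares of side $(1+o(1))\tau h(z)$. Those smaller squares that meet $G_n$ are the *tiles*. Points of $F$ at distance $O(\sqrt p)$ have asymptotically equal values of $h$, so we need not say at which of them $h$ is evaluated.

The tiles cover $G_n$, and the area of their union outside the compact set $F$ tends to zero. Their number $\nu$ therefore satisfies

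$$\nu\sim\frac{16\mu(F)L^2}{\pi\tau^2p}. \tag{13}$$

Let $\mathcal A_0$ consist of the discs $B_p(x)$ with $x$ in no tile. A disc in $\mathcal A_0^\delta$ has mass within $\delta$ of $p$. By Lemma 4(c), its center is either outside $G_n$ or a point of $G_n$ within $Ch$ of the boundary of a tile. These centers have total mass at most $\eta+C/\tau+o(1)$. The first assertion of Lemma 3, together with (11), now gives

$$W(\mathcal A_0,\delta)\le C(\eta+1/\tau+o(1))\,L^2/p. \tag{14}$$

For $1/\epsilon$ an integer, divide each tile into $(\tau/\epsilon)^2$ equal cells, and call their centers *grid points*. Call two tiles *neighbors* if they are within $C_F\sqrt p$ of each other. Here $C_F$ is so large that discs $B_p(x)$ centered in tiles that are not neighbors are disjoint. Each tile has $O(L^2)$ neighbors, itself included.

If $x$ lies in a tile containing $z\in G_n$, then for every $x'$

$$\rho(B_p(x),B_p(x'))\ge c\delta\min(|x-x'|/h,\,L)-o(\delta).$$

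For $|x'-z|\le Rh$ this is Lemma 4(b). Otherwise it follows from Lemma 4(c), the bound $\rho(B_p(x),B_p(z))\le2\tau\delta$, and the choice of $R$.

Now sum over grid points $x,x'$ lying in distinct neighboring tiles. For a given tile, the pairs at distance at most $Lh$ contribute at most $C\epsilon^{-4}\tau$ to the following sum, and the others contribute $O(L^2e^{-cL})$. For large $n$, therefore,

$$\sum_{x,x'}\exp\{-c\rho(B_p(x),B_p(x'))/\delta\}\le C\epsilon^{-4}\tau\nu . \tag{15}$$

Finally, suppose each event $E_i$ of a finite family is attached to a tile and depends only on the counts in the discs $B_p(x)$ centered there. Theorem 1 of Arratia, Goldstein and Gordon (1989) gives

$$\Big|P\{\text{no }E_i\text{ occurs}\}-e^{-\sum P(E_i)}\Big|\le\sum P(E_i)P(E_j)+\sum_{i\ne j}P(E_i\cap E_j), \tag{16}$$

where both sums on the right run over pairs attached to neighboring tiles.

One set of tiles can serve two asymptotically equivalent choices of $(p,\delta)$: intersect the two sets $G_n$.

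**7. Proof of (2) and (5).** Let $p\to0$, $np/\log n\to\infty$ and $L=\log(1/p)$. Consider two pairs $(p_\sigma,K_\sigma)$, $\sigma=1,2$, with

$$p_\sigma\sim p,\qquad\theta_1>0>\theta_2,\qquad I_\sigma=L+\tfrac32\log L+t+o(1). \tag{17}$$

Then $\theta_\sigma\to0$, $\delta_\sigma\sim p/L$ and $q_\sigma\sim q=pL^{-2}e^{-t}$. We show that the probability $P_n$ that no disc $B_{p_\sigma}(x)$ exceeds, for either $\sigma$, tends to $\exp(-\kappa e^{-t})$. Constants may now depend on $t$.

Fix $b\in[0,1]$. For a tile $Q$, let $E_{Q,\sigma}$ be the event that $\xi_\sigma(B_{p_\sigma}(x))\ge-b$ at some grid point $x$ of $Q$. We claim that, uniformly in $Q$,

$$P(E_{Q,\sigma})\sim\frac{e^b\,\mathcal H_\epsilon(\tau)\,q}{2\sqrt\pi}. \tag{18}$$

It suffices to prove this along an arbitrary sequence of tiles. Drop the index $\sigma$. Let $B$ be the disc at the lower left grid point, and let $\tilde P$ be the change of measure of part 3 with $A=B$. Let $Y$ be the maximum of $\xi(B_p(x))-\xi(B)$ over the grid points of $Q$. Then

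$$P(E_Q)=e^{-I}\tilde E[e^{-\xi(B)};\ \xi(B)\ge-b-Y].$$

Index the grid by $s\in\epsilon\mathbb Z^2\cap[0,\tau)^2$. By Lemma 4(b) and $n\delta\theta^2\to2$, the differences $\xi(B_p(x))-\xi(B)$ have $\tilde P$-means tending to $-|s|$. Their increments have variances tending to $2|s-s'|$. They are Poisson integrals with jumps of size $|\theta|\to0$, so they converge jointly to $\sqrt2\beta(s)-|s|$ and have bounded exponential moments of each fixed order. Hence $e^Y$ is uniformly integrable and $\tilde Ee^Y\to\mathcal H_\epsilon(\tau)$.

Let $A_0$ be the intersection of the discs at the grid points of $Q$. It has mass $p-O(\delta)$. The process outside $A_0$ determines $Y$. It also determines the remainder in

$$\xi(B)=\theta(N(A_0)-\tilde EN(A_0))+O_{\tilde P}(1).$$

Within $O(1/|\theta|)=o(\sqrt K)$ of its mean, $N(A_0)$ has point probabilities asymptotic to $(2\pi K)^{-1/2}$, by Stirling's formula. So the conditional expectation of $e^{-\xi(B)}1\{\xi(B)\ge-b-Y\}$ is asymptotic in probability to

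$$\frac{e^{b+Y}}{|\theta|\sqrt{2\pi K}}\sim\frac{e^{b+Y}}{2\sqrt{\pi I}}.$$

By (8) it is also bounded by a constant multiple of this quantity. This proves (18).

Apply (16) to the events $E_{Q,\sigma}$. The first sum is $O(\nu L^2q^2)=o(1)$. An increasing and a decreasing event of a Poisson process are nonpositively correlated (the Harris inequality; Last and Penrose (2018), Theorem 20.4). So pairs with different $\sigma$ contribute $o(1)$ to the second sum. By Lemma 2(c), (13) and (15), pairs with the same $\sigma$ contribute at most $C\epsilon^{-4}/\tau$. Thus the probability that no $E_{Q,\sigma}$ occurs is within $C\epsilon^{-4}/\tau+o(1)$ of

$$\Pi(b)=\exp\{-16\pi^{-3/2}\mu(F)\,e^{b-t}\,\mathcal H_\epsilon(\tau)/\tau^2\}.$$

By Lemma 2(b) and (14), the probability that some disc centered outside the tiles exceeds is at most $C(\eta+1/\tau)+o(1)$. By Lemma 4(b), each disc $B_{p_\sigma}(x)$ centered in a tile is within $\epsilon\delta_\sigma$ of a disc at a grid point. Lemma 2(a) and (12) therefore give

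$$\Pi(\epsilon^{1/4})-C(\epsilon+\eta+\epsilon^{-4}/\tau)\le\liminf P_n\le\limsup P_n\le\Pi(0)+C\epsilon^{-4}/\tau .$$

Let $\tau\to\infty$, then $\eta\to0$, then $\epsilon\to0$. We obtain $P_n\to\exp(-\kappa e^{-t})$. For a single $\sigma$, the same argument gives the limit $\exp(-\kappa e^{-t}/2)$.

To return to a sample of size $n$, put $n_\pm=n\pm v_n\sqrt n$, where $v_n\to\infty$ and $v_n\sqrt{pL}\to0$. With probability tending to one, the sample can be sandwiched between nested Poisson processes of intensities $n_\pm\mu$. Replacing $n$ by $n_\pm$ changes $I_\sigma$ by $O(v_n\sqrt{pL})$, so (17) still holds. For each $\sigma$, the event that some disc exceeds is monotone and has the same limiting probability for both processes. Its indicators for the two processes and for the sample thus agree with probability tending to one, and both limits carry over.

For (2), take $p=k/n$, $K_1=k$ and $K_2=k-1$. Let $p_1<p_2$ be the roots of $k\varphi(np_\sigma/k)=L+\frac32\log L+t$. Since $\partial I/\partial K=\theta\to0$, (17) holds, and (6) yields (2).

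For (5), take $p_1=p_2=p$, $K_1=k_1$ and $K_2=k_2-1$. The event in (5) says exactly that no disc exceeds. ∎

**8. Proof of Theorem 2.** It suffices to find, within any subsequence, a further subsequence and centering constants that do not depend on $f$ and give the standard Gumbel limit. One can then take $a_n$ to be the $e^{-1}$ quantile of $k\varphi(nM_n/k)$ for the standard normal density. If $k/\log n\to\infty$, part 7 with $\sigma=2$ does this. So assume $k=O(\log n)$, in which case $L\sim\log n$.

Write $\mathrm{Po}(m)$ for a Poisson variable of mean $m$. Choose $p=p(t)>k/n$ so that

$$q:=P\{\mathrm{Po}(np)\le k-1\}=pL^{-2}e^{-t}.$$

Chernoff's bound and Stirling's formula give $k\varphi(np/k)\sim L$. We may thus pass to a subsequence on which $np/L\to\alpha\in(0,\infty)$ and $k/(np)\to\lambda\in[0,1)$. Comparing successive Poisson probabilities shows that, for bounded $v$ and each integer $j\ge0$,

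$$P\{\mathrm{Po}(np-v)\le k-1-j\}/q=\lambda^je^{(1-\lambda)v}+o(1), \tag{19}$$

with $0^0=1$. It follows that $np(t)=np(0)+t/(1-\lambda)+o(1)$. So $\alpha$ and $\lambda$ do not depend on $t$, and

$$k\varphi(np(t)/k)=k\varphi(np(0)/k)+t+o(1).$$

Call a set *sparse* if it contains at most $k-1$ points, and let $P_n$ be the probability that no $B_p(x)$ is sparse. We must show that $P_n\to\exp(-\kappa'e^{-t})$, with $\kappa'\in(0,\infty)$ depending only on $\alpha$ and $\lambda$. Use the tiles of part 6 with $\delta=p/L$ and $\epsilon=1$, and note that $n\delta\to\alpha$. Constants may now depend on $\alpha$, $\lambda$ and $t$.

*Centers outside the tiles.* Apply Lemma 1 to a sparse disc of $\mathcal A_0$, with $s=\delta/3$ and $Z$ the Poisson points. The resulting sets lie in $\mathcal A_0^\delta$ and have sparse interiors. In the Mecke formula the added points lie on the boundary, and $ns$ is bounded. By Markov's inequality, (19) and (14), the probability that $\mathcal A_0$ has a sparse member is at most

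$$CW(\mathcal A_0,\delta)\,q\le C(\eta+1/\tau)+o(1).$$

*One tile.* Let $E_Q$ be the event that $B_p(x)$ is sparse for some $x\in Q$. Let $x_0$ be the lower left corner of $Q$, and let $r_0$ be the radius of $B_p(x_0)$. Use coordinates $x=x_0+hs$ for centers and $y=x_0+(r_0+hv)e(\psi)$ for points.

By Lemma 4(a), the points with $|v|\le2\tau$ converge in total variation to a Poisson process of intensity $(\alpha/4)\,d\psi\,dv$. By Lemma 4(b), the disc $B_p(x)$ is given by $v\le s\cdot e(\psi)+o(1)$, uniformly in $x\in Q$.

Let $A_0$ be the disc $v\le-2\tau$, so that $n\mu(A_0)=np-\pi\alpha\tau+o(1)$. The variable $\min_{x\in Q}N(B_p(x)\setminus A_0)$ is independent of $N(A_0)$. It converges in law to

$$Y=\min_{s\in[0,\tau]^2}\#\{(\psi,v):-2\tau<v\le s\cdot e(\psi)\},$$

where the count refers to the limiting process. Indeed, the finitely many lines $s\cdot e(\psi)=v$ and the sides of the square are almost surely in general position, so small perturbations do not alter the minimum. By (19), uniformly in $Q$,

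$$P(E_Q)/q\to\mathcal K(\tau):=e^{(1-\lambda)\pi\alpha\tau}E\lambda^Y .$$

This limit does not involve $f$.

*Pairs.* Let $B,B'$ have mass $p$, put $a=\rho(B,B')/2$, and fix $\zeta\in(\sqrt\lambda,1)$. For large $n$, $P\{N(B)=k-1-i\}\le q\zeta^{2i}$. Given $N(B)=k-1-i$, the difference $N(B')-N(B)$ is a $\mathrm{Po}(na)$ variable minus an independent binomial variable of mean at most $\zeta^2na$. Markov's inequality for $\zeta^{N(B')-N(B)}$ bounds the conditional probability that $B'$ is sparse by $\zeta^{-i}e^{-na(1-\zeta)^2}$. Summing over $i$ gives

$$P\{B\text{ and }B'\text{ are sparse}\}\le Cq\,e^{-c\rho(B,B')/\delta}. \tag{20}$$

By Lemma 4, the discs centered in one cell contain a common core of mass at least $p-C\delta$. Take two cells. The parts of their two grid discs outside the respective cores are empty with probability at least $c$. By the Harris inequality, this remains true conditionally on both cores being sparse. So (20), with a larger $C$, also bounds the probability that each of the two cells contains the center of a sparse disc.

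Now (13), (15) and (16) give

$$\limsup_n\Big|P_n-\exp\Big\{-\frac{16\mu(F)\mathcal K(\tau)}{\pi\tau^2}e^{-t}\Big\}\Big|\le C(\eta+1/\tau).$$

A union bound over the cores gives $\mathcal K(\tau)\le C\tau^2$. The second moment inequality for the number of sparse grid discs, with (20), gives $\mathcal K(\tau)\ge c\tau^2$. Since $P_n$ does not depend on $\eta$ or $\tau$, the ratio $16\mathcal K(\tau)/(\pi\tau^2)$ converges to some $\kappa'\in(0,\infty)$, and $P_n\to\exp(-\kappa'e^{-t})$.

Changing $n$ by $n^{2/3}$ changes $np$ by $o(1)$. Monotonicity therefore transfers the limit to the fixed sample, and (6) gives the first assertion.

For fixed $k$ we have $np=\log n+k\log\log n-\log(k-1)!+t+o(1)$, so it remains to see that $\kappa'=1$. Take the uniform density on the unit square, and confine the centers to a closed square $F$ in its interior. The argument above gives the limit $\exp(-\kappa'\mu(F)e^{-t})$ for the probability that discs of area $p$ about the sample points cover $F$ at least $k$ times. The covering theorem of Janson (1986), restated in Penrose (2023), says that for this $p$ the limit is $\exp(-\mu(F)e^{-t})$. This proves (4). ∎

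**9. Proof of Theorem 3.** Let the first density be proportional to $(1+|x|^2)^{-d}$. Stereographic projection carries it to the uniform law on the $d$-sphere, and carries balls and halfspaces to caps. Points on the rim of a cap of mass at most $2p$ all lie in a cap of mass $Cp$ about the first of them. Hence

$$\Lambda\{\mu(B)\le2p\}\le Cp^d,\qquad\Lambda'\{\mu(A)\le2p\}\le Cp^{d-1}.$$

So $W\le CI^{d+1}/p$ for the family of all balls of mass $p$. Lemma 2(b) with $I=(1+\epsilon)L$, together with (6), gives $P\{T_n>(1+\epsilon)L\}\to0$.

For the second density, put $s=\lceil d/2\rceil$ and $\Gamma(t)=(t,t^2,\dots,t^d)$. Interpolate $|\Gamma(t)|^2$ at positive nodes $t_0<\dots<t_d$ by a polynomial $a+b\cdot\Gamma(t)$. The $(d+1)$st derivative of $|\Gamma(t)|^2$ is positive for $t>0$. By the interpolation remainder formula, the ball $\{|y|^2\le a+b\cdot y\}$ contains $\Gamma(t)$, $t>0$, exactly when $\prod_i(t-t_i)\le0$. Thus any union of $s$ disjoint runs of consecutive points among $\Gamma(1),\dots,\Gamma(2^j)$ can be strictly separated from the remaining points by a ball. When $d$ is even, place the spare node to the left of all the others.

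Fix these finitely many balls. Replace the $2^j$ points by smooth bumps of equal mass, small enough to miss all the bounding spheres. Dilate the configuration until its density has gradient at most one. Translate the configurations, $j=1,2,\dots$, so that together with their balls they lie at distance at least one from each other. Mix them with weights $6/(\pi j)^2$. The resulting density is smooth and Lipschitz.

Fix $0<\epsilon<1/2$ and define $p$ by $np=k-(1-2\epsilon)\sqrt{2skL}$. Let $j$ be the first index whose bumps have mass at most $p/(sL)$. Then $j=O(L)$. Group consecutive bumps of this configuration into runs with a common mass between $(1-1/L)p/s$ and $p/s$. There are at least $c/(pL^2)$ runs and at most $C/p$.

Their Poisson counts are independent. Since $L=o(k)$, Stirling's formula shows that each count exceeds its mean by $(1-\epsilon)\sqrt{2kL/s}$ with probability $\exp\{-((1-\epsilon)^2+o(1))L\}$. With probability tending to one, at least $s$ runs do so.

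For each choice of $s$ runs, enlarge the corresponding ball concentrically to mass $p$. The added shell has mass at most $p/L$. Its count falls below its mean by $\epsilon\sqrt{kL}$ with probability at most $e^{-\epsilon^2L^2/2}$. There are only $e^{O(L)}$ choices, so with probability tending to one this happens for none of them.

With probability tending to one, therefore, some ball of mass $p$ contains at least

$$np+(1-\epsilon)\sqrt{2skL}-\epsilon\sqrt{kL}\ge k$$

points. By part 1, the same is true for the fixed sample. On this event,

$$T_n\ge k\varphi(np/k)\sim(1-2\epsilon)^2sL.$$

Since $\epsilon$ is arbitrary, Theorem 3 follows. ∎

As to measurability, the events and sets of tuples defined above by the existence of a center or of a function $g$ are projections of Borel sets, and hence universally measurable. For an arbitrary family $\mathcal A$, Lemma 2 is to be read with outer probability.
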